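\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Probability}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ex}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\title{Low-rank Approximation with a Fixed Multiplier:\\
A Short Proof of the Dual Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{itemize}
\item The dual theorem of Pan, Zhao, and Svadlenka says that any fixed
well-conditioned multiplier is likely to produce a close low-rank
approximation of a slightly perturbed product of two Gaussian matrices.
\item We prove it by one block elimination and one moment computation,
without perturbation theory and without quoting any estimate for the
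singular values of a random matrix.
\item The multiplier need only have full rank, only the right factor need
be Gaussian, and the perturbation may depend on both factors.
\item The same argument gives the later relative error bound of Pan, Luan,
Svadlenka, and Zhao. The detailed estimate that accompanies the original
theorem is false as printed, and we prove a corrected version.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{The problem and our progress briefly}

A standard way to approximate a matrix $M$ by one of low rank is to project
its columns onto the range of $MB$, for a multiplier $B$ with few columns
\cite{HMT11}. In the usual, {\em primal}, analysis $M$ is fixed and $B$ is
random. The main theorem of \cite{PZS15}, their {\em dual} Theorem 1.4,
lets $B$ be fixed and $M$ be random. It thereby offers an explanation for
the success of very sparse and structured multipliers.

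We give a self-contained proof, about one page long, of a stronger
statement. The error is controlled by the norm of a quotient $G^+H$ of two
Gaussian matrices. Applied to a Gaussian vector, this quotient gives a
vector whose length has moments that can be computed exactly.

\subsection{Some definitions}

\begin{itemize}
\item All matrices are real. We write $\mathcal R(W)$, $W^+$, and
$\sigma_j(W)$ for the range, the Moore--Penrose pseudo inverse, and the
$j$th largest singular value of $W$.
\item $\|W\|$ is the spectral norm, and $\kappa(W)=\|W\|\,\|W^+\|$.
The symbol $\tn{\cdot}$ stands for either the spectral or the Frobenius
norm. In both cases $\tn{XWY}\le\|X\|\,\tn{W}\,\|Y\|$.
\item $M_r$ is the SVD of $M$ truncated to its $r$ leading terms, so that
$\|M-M_r\|=\sigma_{r+1}(M)$.
\item A matrix or a vector is {\em Gaussian} if its entries are independent
standard normal variables. It has full rank with probability 1, and
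multiplication by a fixed square orthogonal matrix preserves its
distribution.
\item A product $UV$ of independent Gaussian matrices of sizes $m\times r$
and $r\times n$ is {\em factor-Gaussian}.
\item $\chi_k$ is the length of a Gaussian vector of dimension $k$.
\end{itemize}

\subsection{The basic algorithm}

\begin{algorithm}\label{alg}
{\rm Range finder (cf.\ \cite[Algorithm 4.1]{HMT11},
\cite[Algorithm 1.1]{PZS15}).}
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$, an $n\times l$ multiplier
$B$, and a tolerance $\tau\ge0$.
\item[{\sc Computations:}]\mbox{}
\begin{enumerate}
\item Orthogonalize $MB$ to get a matrix $Q$ with at most $l$ orthonormal
columns and with $\mathcal R(Q)\supseteq\mathcal R(MB)$.
\item Return $\tilde M=QQ^TM$. Report SUCCESS if
$\Delta=\|M-\tilde M\|$ is at most $\tau$, and FAILURE if it is not.
\end{enumerate}
\end{description}
\end{algorithm}

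The output has rank at most $l$. If $\rank(B)=n$, then $\tilde M=M$ and
there is nothing to prove. We therefore assume throughout that
$$1\le r\le l<n,\qquad r\le m,\qquad p=l-r.$$

\subsection{The dual theorem and its implications}

Theorem 1.4 of \cite{PZS15} concerns a matrix $M=UV+E$, where $UV$ is
factor-Gaussian and $\|E\|$ is small, and a real well-conditioned
multiplier $B$ of rank $l$. It makes two claims:

(a) if $E=0$ and $l=r$, then $\tilde M=M$ with probability 1;

(b) if $p\ge4$, then $\tilde M\approx M$ with a probability that is near 1
and tends to 1 rapidly as $p$ grows.

\medskip
We prove the following quantitative form.

\begin{theorem}\label{thmain}
Let $M=UV+E$, where $V$ is an $r\times n$ Gaussian matrix and the matrices
$U$ and $E$ are arbitrary and may depend on $V$. Apply Algorithm \ref{alg}
with a fixed $n\times l$ multiplier $B$ of rank $l$. There is a finite
random variable $f\ge1$, determined by $V$ and $\mathcal R(B)$, with the
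following properties.

(i) With probability 1,
$$\tn{M-\tilde M}\le f\,\tn{E}.$$

(ii) With probability 1, if $f\|E\|<\sigma_r(M)$, then
$$\tn{M-\tilde M}\le\frac{f}{1-f\|E\|/\sigma_r(M)}\,\tn{M-M_r}.$$

(iii) If $p\ge1$ and $\gamma=e\sqrt{(n-r)l}/p$, then $\Ex f\le1+\gamma$ and
$$\Prob\{f>\sqrt{1+t^2\gamma^2}\}\le t^{-p}\quad\text{for all }t>0.$$
\end{theorem}

Part (i) with $E=0$ gives claim (a). For claim (b), let
$\|E\|\le\epsilon$, where $0<\epsilon<\tau$. Parts (i) and (iii) with
$t=(\tau-\epsilon)/(\gamma\epsilon)$ give
\begin{equation}\label{eqfail}
\Prob\{\text{FAILURE}\}\le
\Big(\frac{\gamma\,\epsilon}{\tau-\epsilon}\Big)^{p}.
\end{equation}
For fixed $n$ and $r$, the number $\gamma$ decreases as $p$ grows. Hence,
for small $\epsilon$, this bound is small already at $p=1$ and decays at
least geometrically in $p$. Part (ii) is not needed for (a) or (b). It
compares the error with the best one attainable at rank $r$.

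\subsection{Related work and our novelties}

{\bf Earlier proofs.}
The proof in \cite{PZS15} truncates the SVD of $M$ and quotes a first-order
perturbation bound for orthogonal projectors. It then estimates
$\|(UVB)^+\|$ through three more SVDs, applies a perturbation bound for
inverses, and quotes estimates for Gaussian pseudo inverses.

The later proof in \cite[Theorem 5.2]{PLSZ19} combines the structural bound
\cite[Theorem 9.1]{HMT11}, a perturbation theorem for singular subspaces,
and tail bounds for the largest and the smallest singular values of a
Gaussian matrix. It assumes that $l>22(r-1)$ and $n>36r$.

The shortest route to (a) and (b) that we can assemble from the literature
starts with the oblique projector bound of Boutsidis, Drineas, and
Magdon-Ismail \cite[Lemma 3.1]{BDM14} and continues as in Nakatsukasa's
primal analysis \cite[Section 3.3]{N20}. It still quotes two results on
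random matrices. One bounds the largest singular value \cite{DS01}, by
means of Gaussian comparison and concentration. The other bounds the
smallest one \cite{CD05}, by means of the joint density of Wishart
eigenvalues. That route bounds the error in terms of $E$ and does not give
part (ii).

\medskip\noindent
{\bf What we borrow.}
Lemma \ref{ledet}(i) is essentially the bound of \cite{BDM14} and
\cite{N20}. We write it in a basis adapted to $B$, which removes the need
for the norm identity for oblique projectors. Testing the inverse of a
Gaussian matrix on a random vector is an idea of Sankar, Spielman, and Teng
\cite{SST06}. B\"urgisser and Cucker \cite{BC10} carried it over to
rectangular matrices, working with tail probabilities. The estimate
$\Ex\|G^+\|\le e\sqrt l/p$, which we recover on the way, is
\cite[Proposition 10.2]{HMT11}. A variable distributed as our $f$ was
identified by Witten and Cand\`es \cite{WC13} as the worst-case error factor
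of the primal problem.

\medskip\noindent
{\bf What we add.}
The simplification comes from two steps that we have not seen elsewhere.
\begin{itemize}
\item We test the whole quotient $G^+H$ on one vector and take the moment
of order exactly $p$. The single line (\ref{eqmom}) then replaces both
singular value estimates, and it yields the mean and the tail together.
\item In identity (\ref{eqself}) the error matrix occurs on both sides.
This identity replaces the perturbation theory of projectors, inverses, and
singular subspaces.
\end{itemize}

\subsection{Organization of the paper}

\begin{itemize}
\item Section \ref{sprf} proves Theorem \ref{thmain}, using three scalar
facts verified in the Appendix. Nothing else is needed for the dual theorem.
\item Section \ref{sdet} treats the detailed estimates of \cite{PZS15} and
\cite{PLSZ19}.
\item Section \ref{scon} extends the proof to the primal theorem.
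\end{itemize}

\section{Proof of Theorem \ref{thmain}}\label{sprf}

Fix an $n\times n$ orthogonal matrix $(S~|~T)$ with
$\mathcal R(S)=\mathcal R(B)$, and define
\begin{equation}\label{eqf}
G=VS,\qquad H=VT,\qquad f=\sqrt{1+\|G^+H\|^2}.
\end{equation}
The matrices $G$ and $H$ have sizes $r\times l$ and $r\times(n-l)$.

\subsection{Block elimination: a basic step}

\begin{lemma}\label{ledet}
Let $M=UV+E$, for any matrices $U$, $V$, and $E$ such that $\rank(G)=r$,
and write $R=M-\tilde M$. Then

(i) $\tn R\le f\,\tn E$, and

(ii) $\tn R\le\dfrac{f\|E\|}{\sigma_r(M)}\,\tn R+f\,\tn{M-M_r}$
if $\sigma_r(M)>0$.
\end{lemma}

\begin{proof}
Let $Z=T-SG^+H$. Then $Z^TZ=I+(G^+H)^TG^+H$, and so $\|Z\|=f$. Moreover
$VZ=H-GG^+H=0$, and so $MZ=EZ$.

We have $R=PM$ for the orthogonal projector $P=I-QQ^T$, which annihilates
$MB$. Thus $RS=0$, and consequently $\tn R=\tn{RT}=\tn{RZ}$. Part (i)
follows because
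$$RZ=PEZ.$$
For part (ii), note that $M=MM_r^+M+(M-M_r)$. Multiply by $P$ on the left
and by $Z$ on the right to get
\begin{equation}\label{eqself}
RZ=R\,M_r^+EZ+P(M-M_r)Z.
\end{equation}
Now take norms and use $\|M_r^+\|=1/\sigma_r(M)$.
\end{proof}

\subsection{A Gaussian quotient: one test vector}

For an integer $p\ge1$ write $\mu_k=\Ex\chi_k^p$. The Appendix verifies that
\begin{equation}\label{eqchi}
\Ex\chi_{p+1}^{-p}=1/\mu_1,\qquad
\mu_k\le(k+p)^{p/2},\qquad
\mu_1\ge(p/e)^{p/2}.
\end{equation}

\begin{lemma}\label{lemom}
Let $G$ and $H$ be independent Gaussian matrices of sizes $r\times l$ and
$r\times k$, where $p=l-r\ge1$. Then
$$\Ex\|G^+H\|^p\le\Big(\frac{e\sqrt{(k+p)l}}{p}\Big)^p
\qquad\text{and}\qquad
\Ex\|G^+\|^p\le\Big(\frac{e\sqrt l}{p}\Big)^p.$$
\end{lemma}

\begin{proof}
We first show that every fixed vector ${\bf h}\in\mathbb R^r$ satisfies
\begin{equation}\label{eqvec}
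\Ex\|G^+{\bf h}\|^p=\|{\bf h}\|^p/\mu_1.
\end{equation}
By scaling and orthogonal invariance we may take ${\bf h}=(1,0,\dots,0)^T$.
Let $L\subseteq\mathbb R^l$ be the orthogonal complement of the last $r-1$
rows of $G$, a space of dimension $p+1$. Then $G^+{\bf h}$ is the shortest
vector of $L$ whose inner product with the first row equals 1. Its length is
the reciprocal of the length of the projection of that row onto $L$. The row
is independent of $L$, so $\|G^+{\bf h}\|$ is distributed as $1/\chi_{p+1}$,
and (\ref{eqvec}) follows from (\ref{eqchi}).

Next, if ${\bf v}$ is a leading right singular vector of a matrix $A$, then
$\|A{\bf g}\|\ge\|A\|\,|{\bf v}^T{\bf g}|$ for all ${\bf g}$. For a Gaussian
vector ${\bf g}$ independent of $A$ this gives
$\mu_1\Ex\|A\|^p\le\Ex\|A{\bf g}\|^p$. Hence, with ${\bf g}$ independent of
$G$ and $H$,
\begin{equation}\label{eqmom}
\Ex\|G^+H\|^p\le\frac{\Ex\|G^+H{\bf g}\|^p}{\mu_1}
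=\frac{\Ex\|H{\bf g}\|^p}{\mu_1^2}
=\frac{\mu_r\,\mu_k}{\mu_1^2}.
\end{equation}
The first equality is (\ref{eqvec}), conditionally on $H{\bf g}$. The second
holds because, given ${\bf g}$, the vector $H{\bf g}/\|{\bf g}\|$ is Gaussian
of dimension $r$. Omitting $H$, we get $\Ex\|G^+\|^p\le\mu_r/\mu_1^2$ in the
same way. It remains to substitute the bounds (\ref{eqchi}).
\end{proof}

\subsection{Completion of the proof}

The matrix $(G~|~H)=V(S~|~T)$ is Gaussian. Thus $\rank(G)=r$ with
probability 1, and Lemma \ref{ledet} gives parts (i) and (ii) of
Theorem \ref{thmain}. Lemma \ref{lemom} with $k=n-l$ gives
$\Ex\|G^+H\|^p\le\gamma^p$. Markov's inequality now yields the tail bound of
part (iii), and Jensen's inequality yields
$\Ex f\le1+\Ex\|G^+H\|\le1+\gamma$. \qed

\section{Detailed Estimates for Dual Approximation}\label{sdet}

\subsection{The original estimate: a correction}

In this subsection and the next, $UV$ is factor-Gaussian and $m>r$.
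Theorem 4.4 of \cite{PZS15} supplements the dual theorem with two estimates,
which in our notation read
\begin{gather}
|\Delta-\sigma_{r+1}(M)|\le f_d\,\sigma_{r+1}(M)+O(\sigma_{r+1}^2(M)),
\label{eqold}\\
\Ex f_d<e^2\sqrt{8(n-r)l}\;\kappa(B)\,\frac{r}{(m-r)p}\quad\text{for }p\ge1,
\label{eqoldmean}
\end{gather}
where $f_d=\sqrt{8(n-r)l}\;\|G^+\|\,\|U^+\|\,\kappa(B)$.

Both need repair. The proof of \cite[Theorem 4.2]{PZS15} bounds a difference
of two projectors and then uses the same bound for that difference multiplied
by $M$. So (\ref{eqold}) lacks a factor $\|M\|$. In (\ref{eqoldmean}), the
Gaussian estimates quoted in \cite[Theorem B.3]{PZS15} give the numerator
$\sqrt{lm}$ in place of $r$. With these repairs both estimates follow from
Section \ref{sprf}, with room to spare and with no second-order term.

\begin{corollary}\label{coold}
(i) With probability 1, if $\|E\|\le\sigma_r(M)/(3f)$, then
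$$|\Delta-\sigma_{r+1}(M)|
\le2\,\|G^+\|\,\|U^+\|\,\|M\|\,\sigma_{r+1}(M)
\le f_d\,\|M\|\,\sigma_{r+1}(M).$$

(ii) If $p\ge1$, then
$\Ex f_d\le e^2\sqrt{8(n-r)l}\;\kappa(B)\,\dfrac{\sqrt{lm}}{(m-r)p}$.
\end{corollary}

The assumption of part (i) holds for every sufficiently small $E$, because
$\sigma_r(M)\ge\sigma_r(UV)-\|E\|$ and $f$ does not depend on $E$.

\begin{proof}
We have $(G^+V)(G^+V)^T=G^+G+(G^+H)(G^+H)^T$, where $G^+G$ is the orthogonal
projector onto a nonzero space containing $\mathcal R(G^+H)$. Hence
$f=\|G^+V\|$. Since $V=U^+(M-E)$ and $\|E\|\le\|M\|/3$, we get
$$f\le\tfrac43\,\|G^+\|\,\|U^+\|\,\|M\|.$$
By Theorem \ref{thmain}(ii), both $\Delta$ and $\sigma_{r+1}(M)$ lie between
0 and $\frac32f\sigma_{r+1}(M)$. This proves part (i). For part (ii), apply
Lemma \ref{lemom} and Jensen's inequality to each of the independent
matrices $G$ and $U^T$.
\end{proof}

\subsection{Sharpness of the factor $f$}

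Next we show that a correction is unavoidable. The example is a dual
counterpart of the worst-case input of \cite{WC13}.

\begin{theorem}\label{thsharp}
Let $m\ge n$, let $J$ consist of the first $n$ columns of $I_m$, and let
$M=UV+\epsilon J$ for $\epsilon>0$. Write $c=\|UU^+J\|$. With probability 1,
if $c<1$, then
$$\liminf_{\epsilon\to0}\frac{\Delta}{\sigma_{r+1}(M)}\ge f\sqrt{1-c^2}.$$
Furthermore $c\to0$ in probability as $m\to\infty$, for fixed $n$ and $r$.
\end{theorem}

\begin{proof}
Every vector ${\bf y}$ satisfies
$$\|M{\bf y}\|\ge\|(I-UU^+)M{\bf y}\|
=\epsilon\|(I-UU^+)J{\bf y}\|\ge\epsilon\sqrt{1-c^2}\,\|{\bf y}\|.$$
Thus $M$ has rank $n$, so that $\mathcal R(Q)=\mathcal R(MS)$ and
$0<\sigma_{r+1}(M)\le\epsilon$.

Choose a unit vector ${\bf z}$ with $\|G^+H{\bf z}\|=\|G^+H\|$. Write
$\tilde MT{\bf z}=MS{\bf x}_\epsilon$ and
${\bf y}_\epsilon=T{\bf z}-S{\bf x}_\epsilon$. Then
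$M{\bf y}_\epsilon=(M-\tilde M)T{\bf z}$, and so
\begin{equation}\label{eqlow}
\epsilon\sqrt{1-c^2}\,\|{\bf y}_\epsilon\|\le\|M{\bf y}_\epsilon\|
\le\Delta\le f\epsilon.
\end{equation}
Therefore ${\bf y}_\epsilon$ stays bounded as $\epsilon\to0$, and
$$H{\bf z}-G{\bf x}_\epsilon=V{\bf y}_\epsilon
=U^+(M{\bf y}_\epsilon-\epsilon J{\bf y}_\epsilon)\to0.$$
It follows that
$\|{\bf x}_\epsilon\|\ge\|G^+G{\bf x}_\epsilon\|\to\|G^+H\|$, whence
$\liminf\|{\bf y}_\epsilon\|\ge f$. Together with (\ref{eqlow}) this proves
the first claim.

Finally, $c\le\|U^+\|\,\|U^TJ\|$. The first factor has mean at most
$e\sqrt m/(m-r)$ by Lemma \ref{lemom}, and the distribution of the second
does not depend on $m$.
\end{proof}

Now fix $n$, $r$, and $B$, and let $m$ grow. The variable $f$ exceeds 1 with
probability 1 and does not depend on $m$, whereas $c$ and $f_d$ tend to 0 in
probability. Estimate (\ref{eqold}) would imply $f\sqrt{1-c^2}\le1+f_d$, so
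it fails with a probability tending to 1. The same holds if $f_d$ is replaced
by any nonnegative variable satisfying (\ref{eqoldmean}). Claims (a) and (b)
are unaffected.

\subsection{The later relative error bound}

\begin{corollary}\label{conew}
Let $M=AV/\sqrt n+E$, where $A$ is an $m\times r$ matrix of rank $r$ and $V$
is Gaussian. Let $B$ be a fixed $n\times l$ matrix of rank $l$, and write
$s=\sqrt{n/l}$. Suppose that $l\ge2r$, $n\ge36r$, and
$\|E\|\le\sigma_r(A)/(48s)$. Then
$$\tn{M-\tilde M}\le10s\,\tn{M-M_r}$$
with a probability at least $1-e^{-(l-r)/20}-e^{-(n-r)/20}$.
\end{corollary}

\begin{proof}
Take $t=e^{1/20}$, so that $te<2.9$. Apply Theorem \ref{thmain}(iii) to $f$,
and apply Lemma \ref{lemom} and Markov's inequality to $\|V^+\|$. With the
stated probability,
$$f\le\sqrt{1+(5.8s)^2}\le6s\qquad\text{and}\qquad
\|V^+\|\le\frac{2.9\sqrt n}{n-r}\le\frac3{\sqrt n}.$$
Then $\sigma_r(M)\ge(\frac13-\frac1{48})\sigma_r(A)$, and so
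$f\|E\|/\sigma_r(M)\le\frac25$. Theorem \ref{thmain}(ii) gives the factor
$6s/(1-\frac25)=10s$.
\end{proof}

This contains \cite[Theorem 5.2(i)]{PLSZ19}, which obtains the factor
$\sqrt{1+100s^2}$ for a multiplier with orthonormal columns, under a bound on
the Frobenius norm of $E$. The assumption $l>22(r-1)$ made there implies
$l\ge2r$ unless $l=r=1$, in which case the probability bound is vacuous.

\section{Conclusions: Extension to the Primal Theorem}\label{scon}

The proof also covers a fixed matrix $M$ and a Gaussian multiplier $B$, the
setting of \cite[Theorem 1.3]{PZS15}. Write $M_r=UV$, where $V$ has $r$
orthonormal rows, and let $E=M-M_r$. Lemma \ref{ledet}(i) gives
$\Delta\le f\sigma_{r+1}(M)$ with probability 1.

The quotient $G^+H$ is unchanged when $V$ is multiplied on the left by a
nonsingular matrix. Hence $f$ depends only on the row space of $V$ and the
range of $B$, and it is unchanged when the two spaces are rotated together.
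Its distribution is therefore the same whichever of them is uniformly random,
and Theorem \ref{thmain}(iii) applies as it stands. Thus Lemmas \ref{ledet}
and \ref{lemom} prove the primal and the dual theorems at once.

\appendix
\section{Moments of the Length of a Gaussian Vector}

We verify (\ref{eqchi}). Let $a_k=\int_0^\infty x^{k-1}e^{-x^2/2}\,dx$.
Polar coordinates give $\Ex\chi_k^q=a_{k+q}/a_k$ for $q>-k$.

\begin{enumerate}
\item $\Ex\chi_{p+1}^{-p}=a_1/a_{p+1}=1/\mu_1$.

\item We have $a_{j+1}/a_j=\Ex\chi_j\le(\Ex\chi_j^2)^{1/2}=\sqrt j$.
The product over $j=k,\dots,k+p-1$ gives $\mu_k\le(k+p)^{p/2}$.

\item The inequality $\Ex\chi_1^p\ge(p/e)^{p/2}$ reads $1\ge1$ for $p=0$ and
$\sqrt{2/\pi}\ge e^{-1/2}$ for $p=1$. When $p$ increases by 2, the left side
is multiplied by $p+1$, by integration by parts. The right side is multiplied
by $\exp(\frac12\int_p^{p+2}\ln x\,dx)$, which is at most $p+1$ because the
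logarithm is concave. So the inequality holds for all integers $p\ge0$.
\end{enumerate}

\begin{thebibliography}{PLSZ19}

\bibitem[BC10]{BC10}
P. B\"urgisser, F. Cucker, Smoothed Analysis of Moore--Penrose Inversion,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 31}, 2010; arXiv:1002.4690.

\bibitem[BDM14]{BDM14}
C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-Optimal Column-Based Matrix
Reconstruction, {\em SIAM J. Comput.}, {\bf 43}, 2014; arXiv:1103.0995.

\bibitem[CD05]{CD05}
Z. Chen, J. J. Dongarra, Condition Numbers of Gaussian Random Matrices,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 27}, 603--620, 2005.

\bibitem[DS01]{DS01}
K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and
Banach Spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol.~I,
317--366, North-Holland, 2001.

\bibitem[HMT11]{HMT11}
N. Halko, P.-G. Martinsson, J. A. Tropp, Finding Structure with Randomness:
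Probabilistic Algorithms for Constructing Approximate Matrix Decompositions,
{\em SIAM Review}, {\bf 53}, 217--288, 2011.

\bibitem[N20]{N20}
Y. Nakatsukasa, Fast and Stable Randomized Low-rank Matrix Approximation,
arXiv:2009.11392, 2020.

\bibitem[PLSZ19]{PLSZ19}
V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, Low Rank Approximation at
Sublinear Cost, arXiv:1906.04327, first posted in 2019.

\bibitem[PZS15]{PZS15}
V. Y. Pan, L. Zhao, J. Svadlenka, Fast Low-rank Approximation of a Matrix:
Novel Insights, Novel Multipliers, and Extensions, arXiv:1510.06142, first
posted in 2015. Our references are to the version bearing this title.

\bibitem[SST06]{SST06}
A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed Analysis of the Condition
Numbers and Growth Factors of Matrices, {\em SIAM J. Matrix Anal. Appl.},
{\bf 28}, 446--476, 2006.

\bibitem[WC13]{WC13}
R. Witten, E. Cand\`es, Randomized Algorithms for Low-rank Matrix
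Factorizations: Sharp Performance Bounds, arXiv:1308.5697, 2013.

\end{thebibliography}
\end{document}
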